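# The cost of the relative error test in inexact ADMM for nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact ADMM of Bai, Zhang and Zhang accepts an approximate solution of its smooth, possibly nonconvex subproblem once a descent test and a relative error test hold. We ask how many gradient evaluations this takes. Let the subproblem have curvature in $[-\mu,L]$, with $\mu\le L$, and initial gap at most $\Delta$. Let the relative tolerance $c$ exceed the descent coefficient $\eta$, and let $\omega$ be the length of the latest step in the other block. For deterministic first-order methods, the worst-case cost is bounded independently of $\Delta$ and $\omega$ if and only if $c>\mu$. Below this threshold its exact order is $\sqrt{L/\mu}\,(\mu/c)^2\log(\Delta/(\mu\omega^2))$, provided that $c/\mu$ and $\eta/c$ stay away from one, $L\ge3\mu$, and $\Delta/(\mu\omega^2)$ is large. As a consequence, there are parameters allowed by the convergence theory of this ADMM for which no deterministic inner solver completes even the first iteration at a uniformly bounded cost.

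**Keywords** Nonconvex optimization · Inexact ADMM · Relative error criterion · Oracle complexity · Lower bounds

**Mathematics Subject Classification** 65K10 · 65Y20 · 90C26

## 1 Introduction

We study the inner loop of the inexact ADMM (I-ADMM) of Bai, Zhang and Zhang [2] for the problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{subject to}\quad Ax+By=b, \tag{1.1}$$

where $f$ has a Lipschitz continuous gradient and $g$ is proper and lower semicontinuous. Neither function need be convex. The augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^{\mathsf T}(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$

In iteration $k$, the method first updates $y$. It then works on $\psi^k=\mathcal L_\beta(\cdot,y^{k+1},\lambda^k)$ until it finds a point $x$ with

$$\psi^k(x)+\tfrac\eta2\|x-x^k\|^2\le\psi^k(x^k),\qquad \|\nabla\psi^k(x)\|\le c\,(\|x-x^k\|+\omega). \tag{1.2}$$

These are conditions (3.5) and (3.6) of [2], with $\mathcal D_x=\eta_xI$, $\eta=\beta\eta_x$, $c=\beta c_x$ and $\omega=\|y^{k+1}-y^k\|$. Relative tests are standard in proximal point and multiplier methods [6, 14], and (1.2) has the form of the abstract descent conditions in [1].

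A distinctive feature of [2] is that the subproblem may remain nonconvex after the proximal term is added. A unified proximal gradient (UPG) method is designed there for this case, and is shown to satisfy (1.2) eventually when $c>\eta$. The convergence rates in [2], however, count only outer iterations. This raises a basic question: *how many gradient evaluations does (1.2) cost on a nonconvex subproblem?*

Suppose that $\psi^k$ has curvature in $[-\mu,L]$ and initial gap at most $\Delta$. For convex subproblems, a relative test can be met in $O(1+\sqrt{L/c})$ evaluations [10], by methods that reduce the gradient norm at the optimal rate [7, 11]. Accelerated nonconvex methods [3, 8, 9] choose the proximal term large enough to make their subproblems convex. For a nonconvex subproblem, the best general estimate we know comes from using an absolute tolerance $\varepsilon$ of order $c\omega$ in the bound $O(\sqrt{L\mu}\,\Delta/\varepsilon^2)$ of Lan, Ouyang and Zhang [11]. This gives

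$$O\Big(\sqrt{L/\mu}\;(\mu/c)^2\,\frac{\Delta}{\mu\omega^2}\Big). \tag{1.3}$$

The lower bounds in [4, 5, 15] also concern absolute tolerances. They do not apply to (1.2), which a method can relax by moving away from $x^k$. To our knowledge, the complexity of (1.2) has not been studied in the nonconvex case. Our results, for $\mu\le L$ and $\eta<c$, are the following.

(a) *The cost is uniformly bounded exactly when the tolerance exceeds the negative curvature.* If $c>\mu$, it has a bound independent of $\Delta$ and $\omega$, by a reduction to the convex case. If $c\le\mu$, no deterministic method has such a bound, even in one dimension (Theorems 4.1 and 4.3).

(b) *Below the threshold, the last factor in (1.3) can be replaced by its logarithm, and this is optimal.* The upper and lower bounds match in all parameters when $c/\mu$ and $\eta/c$ stay away from one, $L\ge3\mu$, and $\Delta/(\mu\omega^2)$ is large (Theorem 4.2). This lower bound holds for all deterministic methods in high dimension, even without the descent test.

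(c) *The threshold decides whether I-ADMM has a worst-case gradient complexity.* Above it, the outer rates of [2] become bounds on the total work in the $x$-steps. At or below it, and for $c_x\le1$, the first $x$-step can be arbitrarily expensive, although the starting point is far from feasible (Theorem 5.1). Both cases are allowed by the parameter conditions of [2].

(d) *The UPG method stops after logarithmically many iterations* on nonconvex subproblems that are bounded below (Theorem 5.2).

We do not determine the order at $c=\mu$, where our bounds lie between a double logarithm and a logarithm.

The lower bounds use the resisting oracle of [13] and the zero-chains of [4]. The function in Lemma 4.3 is a geometrically rescaled relative of the one in [5], and the insertion of quadratic chains in Lemma 4.2 follows an idea used in [12]. Reaching the exact threshold requires a different function (Lemma 4.4), whose direction of negative curvature turns slowly with the logarithm of the distance from the starting point.

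Section 2 fixes the oracle model, and Sect. 3 states the solver. The complexity bounds are proved in Sect. 4 and applied to I-ADMM and UPG in Sect. 5. Section 6 concludes.

## 2 Notation and preliminaries

All norms are Euclidean, $e_j$ is the $j$-th coordinate vector, and $\partial_j$ is the $j$-th partial derivative. We write $u_\pm=\max\{\pm u,0\}$, componentwise for vectors. Let $\mathcal F(\mu,L)$ be the class of differentiable functions $\psi$, on a Euclidean space of any dimension, such that

$$-\tfrac\mu2\|z-x\|^2\le\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle\le\tfrac L2\|z-x\|^2\quad\text{for all }x,z. \tag{2.1}$$

Their gradients are Lipschitz continuous with constant $\max\{\mu,L\}$. We translate $x^k$ to the origin and put $\operatorname{gap}(\psi)=\psi(0)-\inf\psi$. The following is assumed throughout.

**Assumption 2.1** $L>0$, $0\le\mu\le L$, $0\le\eta<c$, $\omega\ge0$ and $\Delta>0$.

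A point $x$ is *acceptable* if

$$\psi(x)+\tfrac\eta2\|x\|^2\le\psi(0), \tag{2.2}$$

$$\|\nabla\psi(x)\|\le c\,(\|x\|+\omega). \tag{2.3}$$

A query at $x$ returns $\psi(x)$ and $\nabla\psi(x)$. A deterministic method knows the parameters and chooses each query as a function of the earlier replies. Its output counts as a query. Let $\mathcal N$ be the least $N$ for which some such method has an acceptable point among its first $N$ queries, for every $\psi\in\mathcal F(\mu,L)$ with $\operatorname{gap}(\psi)\le\Delta$. If there is no such $N$, then $\mathcal N=\infty$.

We need one known fact from convex optimization.

**Lemma 2.1** *Let $\varphi$ be $\delta$-strongly convex with an $M$-Lipschitz gradient. From any point $z$, a deterministic method finds $x$ with $\|\nabla\varphi(x)\|\le\delta\|x-z\|$ in $O(\sqrt{M/\delta})$ queries.*

*Proof* Let $p$ minimize $\varphi$. We may assume that $D=\|z-p\|>0$. By [11, Theorem 2.1], for $\varepsilon\le MD$, a point with $\|\nabla\varphi(x)\|\le\varepsilon$ is found in $O(\sqrt{MD/\varepsilon})$ queries. That method uses $\varepsilon$ and $D$ only through their ratio, so we can take $\varepsilon=\delta D/2$ without knowing $D$. Strong convexity gives $\|x-p\|\le D/2$. Hence $\|x-z\|\ge D/2$, and the claim follows. □

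## 3 Algorithm description

If $c>\mu$, the tolerance can absorb a proximal term that makes the subproblem convex, and one call to Lemma 2.1 suffices. Otherwise we use an inexact proximal point loop, as in [3, 9, 11]. The method does not use $\Delta$.

> **Algorithm 3.1** A solver for the tests (2.2) and (2.3)
>
> 1. If $\nabla\psi(0)=0$, return $0$.
> 2. If $c>\mu$, set $\delta=(c-\max\{\mu,\eta\})/2$. Apply Lemma 2.1 to $\psi+\frac{c-\delta}{2}\|\cdot\|^2$ from $0$, and return its output.
> 3. If $c\le\mu$, set $\Phi=\psi+\frac\eta2\|\cdot\|^2$ and $z_0=0$. For $t=1,2,\ldots$:
>    - Obtain $z_t$ by applying Lemma 2.1, with $\delta=\mu/2$, to $\Phi+\mu\|\cdot-z_{t-1}\|^2$ from $z_{t-1}$.
>    - If $z_t$ satisfies (2.3), return $z_t$.

The loop in Step 3 is short for the following reason. By the lower curvature bound, a large decrease of $\Phi$ forces the iterate far from the origin. If (2.3) still fails there, then the gradient is large, and so is the decrease in that step.

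## 4 Complexity analysis

### 4.1 Upper bounds

**Theorem 4.1** *Let $\psi\in\mathcal F(\mu,L)$. In each of the following cases, Algorithm 3.1 returns an acceptable point. The implied constants are absolute.*

*(i) If $c>\mu$, it uses $O\big(\sqrt{(L+c)/(c-\max\{\mu,\eta\})}\big)$ queries.*

*(ii) If $c\le\mu$, $\operatorname{gap}(\psi)\le\Delta$ and $\rho:=\omega+\|\nabla\psi(0)\|/L>0$, it uses*

$$O\left(\sqrt{\frac L\mu}\left[1+\frac{\mu^2}{(c-\eta)^2}\log\Big(1+\frac{\Delta}{\mu\rho^2}\Big)\right]\right)\ \text{queries}. \tag{4.1}$$

*Proof* (i) The function in Step 2 is $\delta$-strongly convex, because $c-\delta-\mu\ge\delta$, and its gradient is $(L+c)$-Lipschitz. This gives the query count. The output satisfies $\|\nabla\psi(x)+(c-\delta)x\|\le\delta\|x\|$, which implies (2.3). By (2.1),

$$\psi(0)-\psi(x)\ge-\langle\nabla\psi(x),x\rangle-\tfrac\mu2\|x\|^2\ge\big(c-2\delta-\tfrac\mu2\big)\|x\|^2\ge\tfrac\eta2\|x\|^2 .$$

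(ii) Each function minimized in Step 3 is $\mu$-strongly convex with a $4L$-Lipschitz gradient. So each pass costs $O(\sqrt{L/\mu})$ queries. With $d_t=z_t-z_{t-1}$, we have

$$\|\nabla\Phi(z_t)+2\mu d_t\|\le\tfrac\mu2\|d_t\|. \tag{4.2}$$

Thus $\|\nabla\Phi(z_t)\|\le\frac52\mu\|d_t\|$, and the lower curvature bound gives

$$\Phi(z_{t-1})-\Phi(z_t)\ge-\langle\nabla\Phi(z_t),d_t\rangle-\tfrac\mu2\|d_t\|^2\ge\mu\|d_t\|^2\ge\frac{4}{25\mu}\|\nabla\Phi(z_t)\|^2. \tag{4.3}$$

In particular, every $z_t$ satisfies (2.2).

By (4.2), the $\mu$-strongly convex function $\Phi+\mu\|\cdot\|^2$ has a gradient of norm at most $\frac\mu2\|z_1\|$ at $z_1$. Therefore

$$\Phi(z)+\mu\|z\|^2\ge\Phi(z_1)+\tfrac78\mu\|z_1\|^2\quad\text{for all }z.$$

It follows that

$$E_t:=\Phi(z_1)-\Phi(z_t)+\tfrac78\mu\|z_1\|^2+\mu\omega^2\le\mu(\|z_t\|+\omega)^2. \tag{4.4}$$

If $t\ge2$ and $z_t$ violates (2.3), then $\|\nabla\Phi(z_t)\|>(c-\eta)(\|z_t\|+\omega)$. So (4.3) and (4.4) yield

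$$E_t-E_{t-1}\ge\varrho E_t,\qquad \varrho=\frac{4(c-\eta)^2}{25\mu^2}.$$

If $z_2,\ldots,z_T$ all violate (2.3), we obtain $e^{\varrho(T-1)}E_1\le E_T\le E_1+\Delta$. Finally,

$$\|\nabla\psi(0)\|\le\|\nabla\Phi(z_1)\|+2L\|z_1\|\le\tfrac92L\|z_1\|,$$

so $E_1\ge\mu\rho^2/25$ by the Cauchy–Schwarz inequality. Hence $T\le1+\varrho^{-1}\log(1+25\Delta/(\mu\rho^2))$, which proves (4.1). □

### 4.2 Technical preliminaries for the lower bounds

For $\gamma>0$, we call a function $\psi$ on $\mathbb R^d$ a *$\gamma$-chain* if it has the following two properties.

- (C1) For each $j\ge1$, if $\xi_i=0$ for all $i\ge j$, then $\partial_i\psi(\xi)=0$ for all $i>j$.
- (C2) If $\xi_d=0$, then $\|\nabla\psi(\xi)\|\ge\gamma\max\{1,\|\xi\|\}$.

We say that $\psi$ has *coupling* $\kappa>0$ if, for each $j\ge2$, the $j$-th partial derivative of $\psi(\xi)+\kappa\sum_{i=1}^{d-1}\xi_i\xi_{i+1}$ vanishes wherever $\xi_j=0$. This implies (C1).

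**Lemma 4.1** *Let $\psi\in\mathcal F(\mu_0,L_0)$ be a $\gamma$-chain on $\mathbb R^d$ with $\gamma\le L_0$. Suppose that $a,s>0$ satisfy*

$$a\mu_0\le\mu,\qquad aL_0\le L,\qquad as^2\operatorname{gap}(\psi)\le\Delta,\qquad a\gamma>c\,(1+\omega/s). \tag{4.5}$$

*Then $\mathcal N>d$. This remains true if only (2.3) is required.*

*Proof* For a matrix $U\in\mathbb R^{2d\times d}$ with orthonormal columns $u_1,\ldots,u_d$, define

$$\psi_U(x)=as^2\psi(U^{\mathsf T}x/s)+\tfrac{a\gamma}2\|x-UU^{\mathsf T}x\|^2 .$$

Then $\psi_U\in\mathcal F(\mu,L)$ and $\operatorname{gap}(\psi_U)\le\Delta$.

Fix a deterministic method. When it makes its $j$-th query, choose $u_j$ orthogonal to its first $j$ queries and to $u_1,\ldots,u_{j-1}$. This is possible in dimension $2d$ for $j\le d$. The $j$-th query is then orthogonal to $u_j,\ldots,u_d$. By (C1), the reply depends only on $u_1,\ldots,u_j$, so the construction is consistent.

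Each of the first $d$ queries $x$ is orthogonal to $u_d$. The gradients of the two terms of $\psi_U$ are orthogonal, so (C2) gives

$$\|\nabla\psi_U(x)\|\ge a\gamma\max\{s,\|x\|\}\ge\frac{a\gamma}{1+\omega/s}(\|x\|+\omega).$$

By (4.5), all these queries violate (2.3). □

The next lemma uses spare upper curvature to lengthen a chain. It leaves the lower curvature unchanged, and the loss in $\gamma$ can be made arbitrarily small.

**Lemma 4.2** *Let $\psi\in\mathcal F(\mu_0,L_0)$ be a $\gamma$-chain on $\mathbb R^n$ with coupling $\kappa\ge\gamma/4$. For every $\zeta\in(0,1]$ and every integer $m\ge1$, there is a $\gamma/(1+4\zeta)$-chain on $\mathbb R^{(n-1)m+1}$ that has the same gap and belongs to $\mathcal F(\mu_0,L_0+4\kappa m^2/\zeta^2)$.*

*Proof* For $m=1$, take $\psi$ itself. Otherwise, insert variables $w_{j,1},\ldots,w_{j,m-1}$ between $\xi_j$ and $\xi_{j+1}$. Put

$$w_{j,0}=\frac{\zeta\xi_j}{\sqrt m},\qquad w_{j,m}=\frac{\zeta\xi_{j+1}}{\sqrt m},\qquad \Lambda=\frac{\kappa m^2}{\zeta^2},$$

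and define

$$\Psi(\xi,w)=\psi(\xi)-\frac\kappa2\sum_{j=1}^{n-1}(\xi_{j+1}-\xi_j)^2+\frac\Lambda2\sum_{j=1}^{n-1}\sum_{l=0}^{m-1}(w_{j,l+1}-w_{j,l})^2 .$$

The first sum cancels the coupling in $\psi$, and the second links only neighboring variables. Hence (C1) holds. The double sum is at most $4\|(\xi,w)\|^2$, which gives the upper curvature bound.

Let $P\xi$ consist of the interior values of the linear interpolants between $w_{j,0}$ and $w_{j,m}$. Convexity of the square gives $\|P\|\le\zeta$. Completing the square, we obtain

$$\Psi(\xi,w)=\psi(\xi)+\tfrac12\langle w-P\xi,K(w-P\xi)\rangle .$$

Here $K$ is block diagonal, and each block is $\Lambda$ times the Dirichlet second difference matrix of order $m-1$. Thus

$$K\succeq4\Lambda\sin^2(\pi/(2m))\,I\succeq(4\kappa/\zeta^2)I.$$

The claims about the gap and the lower curvature follow. Moreover, $\nabla\psi=\nabla_\xi\Psi+P^{\mathsf T}\nabla_w\Psi$ and $\nabla_w\Psi=K(w-P\xi)$. If $\xi_n=0$, then

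$$\begin{aligned}\max\{1,\|(\xi,w)\|\}&\le(1+\zeta)\max\{1,\|\xi\|\}+\|w-P\xi\|\\ &\le\Big(\frac{(1+\zeta)^2}{\gamma}+\frac{\zeta^2}{4\kappa}\Big)\|\nabla\Psi\|\le\frac{1+4\zeta}{\gamma}\|\nabla\Psi\| .\end{aligned}$$

This is (C2). □

### 4.3 Two families of hard functions

The first family handles small tolerances and produces the factor $(\mu/c)^2$.

**Lemma 4.3** *Let $\sigma\in(0,1]$, $q=\sqrt{1+\sigma^2}$ and $n\ge2$. There is a $(\sigma/6)$-chain on $\mathbb R^n$ that belongs to $\mathcal F(12,18)$, has coupling $q$, and has gap at most $7q^{2n}$.*

*Proof* Define $\Upsilon$ by $\Upsilon(0)=0$ and

$$\Upsilon'(t)=-|t|\ \ \text{for }t\le\tfrac12,\qquad \Upsilon'(t)=t-1\ \ \text{for }t\ge\tfrac12 .$$

Then $\Upsilon'$ is $1$-Lipschitz and $\min\Upsilon=-1/4$. Put $s_j=\sigma q^j$, fix $\xi_0=s_0$, and let

$$\psi(\xi)=\frac12\sum_{j=0}^{n-1}(\xi_{j+1}-q\xi_j)^2+12\sum_{j=1}^ns_j^2\,\Upsilon(\xi_j/s_j).$$

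The Hessian of the first sum is positive semidefinite with norm at most $(1+q)^2\le6$. Hence $\psi\in\mathcal F(12,18)$. The coupling is $q$, since $\Upsilon'(0)=0$. We have $\sum_{j=1}^Js_j^2\le q^{2J+2}$ for every $J$, so the gap is at most $1+3q^{2n+2}\le7q^{2n}$.

To prove (C2), let $\xi_n=0$ and set $\xi_{n+1}=0$. Let $J\in\{0,\ldots,n-1\}$ be the largest index with $\xi_J>s_J/2$. For $J<j\le n$,

$$-\partial_j\psi=12|\xi_j|-(1+q^2)\xi_j+q\xi_{j-1}+q\xi_{j+1}\ge9|\xi_j|+q\xi_{j-1}+q\xi_{j+1}.$$

Let $T$ be the norm of $(\xi_j)_{j>J}$. Move all neighbor terms except $q\xi_J>s_{J+1}/2$ to the left and take norms. This gives

$$\|\nabla\psi\|+2qT\ge\sqrt{81T^2+s_{J+1}^2/4}\ge\tfrac{27}5T+\tfrac25s_{J+1}.$$

Since $2q<3$, we conclude that

$$\|\nabla\psi\|\ge\tfrac25\sigma q^{J+1}. \tag{4.6}$$

Next let $\bar\xi_j=s_j$ if $\xi_j>s_j/2$, and $\bar\xi_j=0$ otherwise. Then $\|\bar\xi\|\le q^{J+1}$ and $|s_j\Upsilon'(\xi_j/s_j)|=|\xi_j-\bar\xi_j|$. The formula for the gradient therefore gives

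$$12\|\xi-\bar\xi\|\le\|\nabla\psi\|+6\|\xi\|+q\sigma .$$

Together with (4.6), this yields

$$\|\xi\|\le2q^{J+1}+\tfrac16(\|\nabla\psi\|+q\sigma)\le\tfrac6\sigma\|\nabla\psi\| .$$

This inequality and (4.6) prove (C2). □

The second family handles tolerances arbitrarily close to the negative curvature.

**Lemma 4.4** *For each $\zeta\in(0,1/4]$ there is $\nu>0$ with the following property. For every $n\ge2$, there are two $(1-2\zeta)$-chains on $\mathbb R^n$ with gap at most $2\zeta^{-2}e^{2n/\nu}$. The first belongs to $\mathcal F(1+\zeta,3+\zeta)$. The second belongs to $\mathcal F(1+\zeta,9\zeta^{-2})$ and has coupling $2$.*

*Proof* *Step 1: matrices with a moving negative direction.* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi_j=\chi(t-j+1)$. Define $D(t)\in\mathbb R^{n\times(n+1)}$ by $(D\xi)_j=a_j\xi_{j+1}-b_j\xi_j$, with one of the two choices

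$$\text{(I)}\quad a_j=\cos(\pi\chi_j/2),\ \ b_j=\sin(\pi\chi_j/2);\qquad\qquad\text{(II)}\quad b_j=1/a_j=\zeta^{1-2\chi_j}.$$

The matrix $DD^{\mathsf T}$ is tridiagonal, with diagonal entries $a_j^2+b_j^2$ and off-diagonal entries $-a_jb_{j+1}$. In case (I), it is the identity.

In case (II), $a_jb_{j+1}\le1$ for all $j$. If $\chi_j\in\{0,1\}$, the diagonal entry of row $j$ is at least $\zeta^{-2}\ge16$. Otherwise $a_{j-1}=b_{j+1}=\zeta$ whenever these are defined. The off-diagonal absolute sum in row $j$ is then at most $\zeta(a_j+b_j)\le\zeta(a_j^2+b_j^2)$, while $a_j^2+b_j^2\ge2$. By Gershgorin's theorem, $DD^{\mathsf T}\succeq I$.

In both cases, therefore, $\ker D(t)$ is a line. It is spanned by a unit vector $v=v(t)$, which can be taken nonnegative because $a_jv_{j+1}=b_jv_j$. The tridiagonal matrix $H(t)=2D^{\mathsf T}D-I$ satisfies

$$Hv=-v,\qquad H\succeq I-2vv^{\mathsf T}. \tag{4.7}$$

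It is constant for $t\le0$ and for $t\ge n$, and

$$\|v(t)-e_1\|\le\zeta\ \ (t\le0),\qquad \|v(t)-e_{n+1}\|\le\zeta\ \ (t\ge n). \tag{4.8}$$

Indeed, these distances vanish in case (I). In case (II), $v_{j+1}=\zeta^2v_j$ for $t\le0$, so $\|v-e_1\|^2\le2(1-v_1^2)\le2\zeta^4$. The other end is symmetric.

We have $H\preceq I$ in case (I) and $H\preceq(8\zeta^{-2}-1)I$ in case (II). In case (II), the entries next to the diagonal of $H$ all equal $-2$. Finally, $\|H'\|$ and $\|H''\|$ are bounded by some $M\ge1$ that does not depend on $n$ or $t$.

*Step 2: the function.* Put $\nu=\zeta/(3M)$ and $t(\xi)=\nu\log(\zeta\|\xi\|)$. On $\mathbb R^{n+1}$, define

$$\widetilde\psi(\xi)=\tfrac12\langle\xi,H(t(\xi))\xi\rangle+\|\xi_-\|^2-\xi_1 .$$

The first term is a fixed quadratic on the ball $\|\xi\|\le1/\zeta$, so it is smooth everywhere. Its gradient is $H\xi+\frac12\langle\xi,H'\xi\rangle\nabla t$. Its Hessian is

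$$H+H'\xi\,\nabla t^{\mathsf T}+\nabla t\,\xi^{\mathsf T}H'+\tfrac12\langle\xi,H''\xi\rangle\nabla t\,\nabla t^{\mathsf T}+\tfrac12\langle\xi,H'\xi\rangle\nabla^2t .$$

Since $\|\nabla t\|=\nu/\|\xi\|$ and $\|\nabla^2t\|=\nu/\|\xi\|^2$, these differ from $H\xi$ and $H$ by at most $\zeta\|\xi\|$ and $\zeta$, respectively. The term $\|\xi_-\|^2$ belongs to $\mathcal F(0,2)$. The stated curvature bounds follow.

Let $\psi$ be the restriction of $\widetilde\psi$ to $\xi_{n+1}=0$. Because $H$ is tridiagonal and $\nabla t$ is parallel to $\xi$, property (C1) holds, and in case (II) the coupling is $2$. For the same reason, $\|\nabla\psi\|=\|\nabla\widetilde\psi\|$ whenever $\xi_n=\xi_{n+1}=0$.

*Step 3: the gradient bound.* Fix $\xi\ne0$. Put $\alpha=\langle v,\xi\rangle$ and $h=\xi-2\alpha_+v$, so that $\|h\|=\|\xi\|$. Since $v\ge0$, we have $\|\xi_-\|\ge\alpha_-$ and $\langle\xi_-,v\rangle\ge0$. By (4.7),

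$$\langle H\xi-2\xi_-,h\rangle\ge\|\xi\|^2-2\alpha^2+2\|\xi_-\|^2+2\alpha_+^2\ge\|\xi\|^2. \tag{4.9}$$

If $\|\xi\|\ge1/\zeta$, it follows that

$$\|\nabla\widetilde\psi\|\ge\|\xi\|-1-\zeta\|\xi\|\ge(1-2\zeta)\|\xi\| .$$

If $\|\xi\|\le1/\zeta$, then $\nabla\widetilde\psi=H\xi-2\xi_--e_1$. As $\langle v,h\rangle=-|\alpha|$, (4.8) gives $\langle e_1,h\rangle\le\zeta\|\xi\|$. Hence (4.9) yields $\|\nabla\widetilde\psi\|\ge\|\xi\|-\zeta$. In addition,

$$-\langle\nabla\widetilde\psi,v\rangle=\langle\xi_++\xi_-,v\rangle+v_1\ge1-\zeta .$$

Thus $\|\nabla\widetilde\psi\|\ge(1-\zeta)\max\{1,\|\xi\|\}$ on this ball, including at $\xi=0$. This proves (C2).

*Step 4: the gap.* Let $R=\zeta^{-1}e^{n/\nu}$. For $\|\xi\|\le R$, we have $\psi\ge-R^2/2-R\ge-2R^2$. For $\|\xi\|\ge R$, we have $t(\xi)\ge n$. Then $|\alpha|\le\zeta\|\xi\|$, by (4.8) and $\xi_{n+1}=0$, and (4.7) gives $\psi\ge\frac14\|\xi\|^2-\|\xi\|\ge-1$. Since $\psi(0)=0$, the gap is at most $2R^2$. □

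### 4.4 The exact order on both sides of the threshold

In the next theorem, $X\asymp Y$ means that $X/Y$ lies between two positive constants that depend only on $\theta$.

**Theorem 4.2** *For every $\theta\in(0,1)$ there is a constant $C_\theta$ such that the following holds whenever $\omega>0$ and $\eta\le\theta c$.*

*(i) If $\mu\le\theta c$ and $\Delta\ge10c\omega^2$, then $\mathcal N\asymp1+\sqrt{L/c}$.*

*(ii) If $c\le\theta\mu$, $L\ge3\mu$ and $\Delta\ge C_\theta\mu\omega^2$, then*

$$\mathcal N\asymp\sqrt{\frac L\mu}\,\Big(\frac\mu c\Big)^2\log\frac{\Delta}{\mu\omega^2}.$$

*Both lower bounds remain valid if only (2.3) is required.*

*Proof* The upper bounds follow from Theorem 4.1.

(i) The function $\xi_1^2-\xi_1\xi_2+\xi_2^2-\xi_1$ is a $(2/5)$-chain in $\mathcal F(0,3)$, with coupling $1$ and gap $1/3$. Let $m=\lfloor\sqrt{L/(210c)}\rfloor$. If $m=0$, the bound $\mathcal N\ge1$ suffices. Otherwise, Lemma 4.2 with $\zeta=1$ gives a $(2/25)$-chain in $\mathcal F(0,7m^2)$ on $\mathbb R^{m+1}$. Lemma 4.1 with $a=30c$ and $s=\omega$ gives $\mathcal N>m+1$.

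(ii) Write $\ell=\log(\Delta/(\mu\omega^2))$. We distinguish two cases.

Case 1: $c\le\mu/1000$. Take

$$\sigma=1000c/\mu,\qquad n=\lfloor\ell/\sigma^2\rfloor,\qquad m=\lfloor\sqrt{L/\mu}\rfloor .$$

Lemma 4.3, followed by Lemma 4.2 with $\zeta=1$, gives a $(\sigma/30)$-chain in $\mathcal F(12,18+6m^2)$. Its gap is at most $7e^{\sigma^2n}\le7e^\ell$. Since $L\ge3\mu$, the conditions (4.5) hold with $a=\mu/12$ and $s=\omega$. Hence $\mathcal N>(n-1)m$. For $\ell\ge4$ we have $n-1\ge\ell/(2\sigma^2)$, which gives the required order.

Case 2: $\mu/1000<c\le\theta\mu$. Here it suffices to obtain the order $\sqrt{L/\mu}\,\ell$. Choose $\zeta\in(0,1/4]$, depending only on $\theta$, such that

$$1-2\zeta>\theta(1+\zeta)^2(1+4\zeta).$$

With $\nu$ from Lemma 4.4, set

$$a=\frac\mu{1+\zeta},\qquad s=\frac\omega\zeta,\qquad n=\Big\lfloor\frac{\nu\ell}4\Big\rfloor,\qquad m=\Big\lfloor\zeta\sqrt{\frac L{17\mu}}\Big\rfloor .$$

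Take $C_\theta$ so large that $n\ge2$ and $e^{\ell/2}\ge2\zeta^{-4}$. Then both chains of Lemma 4.4 satisfy the gap condition in (4.5). The choice of $\zeta$ ensures the last condition in (4.5) for every $\gamma\ge(1-2\zeta)/(1+4\zeta)$.

If $m=0$, then $L/\mu<17\zeta^{-2}$. We use the first chain, for which $a(3+\zeta)\le3\mu\le L$, and obtain $\mathcal N>n$.

If $m\ge1$, we apply Lemma 4.2 to the second chain. The result belongs to $\mathcal F(1+\zeta,17m^2\zeta^{-2})$, so (4.5) holds and $\mathcal N>(n-1)m$. Each of these two bounds has the required order. □

### 4.5 The threshold

The next theorem includes the endpoint $c=\mu$ and needs only one dimension.

**Theorem 4.3** *Suppose that $c\le\mu$. If $N\ge1$ is an integer and $\Delta>81^{2^{N+1}}\mu\omega^2$, then $\mathcal N>N$, even for functions of one variable. In particular, $\mathcal N=\infty$ when $\omega=0$. Consequently, for fixed $L,\mu,c,\eta$, the cost $\mathcal N$ is bounded uniformly in $\Delta$ and $\omega$ if and only if $c>\mu$.*

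*Proof* Let $h$ be the continuously differentiable, piecewise quadratic function with $h(t)=-t|t|/2$ for $t\le1$ and

$$h''=1\ \text{on }(1,4+\sqrt6),\qquad h''=0\ \text{on }(4+\sqrt6,4+2\sqrt6),\qquad h''=\tfrac12\ \text{on }(4+2\sqrt6,\infty).$$

Integration shows that $h\ge-1$ and that $h(t)=t^2/4$ for $t\ge9$. Choose $s>\omega$ with $81^{2^{N+1}}\mu s^2\le\Delta$. For $j=1,\ldots,2^{N+1}-1$, put

$$R_j=9^js,\qquad \psi_j(x)=\mu\big(R_j^2h(x/R_j)-sx\big).$$

Then $\psi_j\in\mathcal F(\mu,\mu)$ and $\operatorname{gap}(\psi_j)\le10\mu R_j^2\le\Delta$.

For $x<0$ and for $x\ge9R_j$, we have $\psi_j(x)>0$, so (2.2) fails. For $0\le x\le R_j$, we have $|\psi_j'(x)|=\mu(x+s)>c(x+\omega)$, so (2.3) fails. Thus all acceptable points of $\psi_j$ lie in $(R_j,9R_j)$, and these intervals are disjoint.

Given a query $x$, discard the index $j$ with $x\in(R_j,9R_j)$, if there is one. The remaining indices with $x\le R_j$ all give the same reply, and so do those with $x\ge9R_j$. Keep the larger group. Out of at least $2^{i+1}-1$ candidates, at least $2^i-1$ survive. After $N$ queries one candidate remains, and no query was acceptable for it.

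The last assertion follows by combining this with Theorem 4.1(i). □

## 5 Consequences for the inexact ADMM

We return to (1.1), with $f\in\mathcal F(L_1,L_2)$ and $0<L_1\le L_2$. Then $\psi^k\in\mathcal F(L_1,L_2+\beta\|A\|^2)$, and a query of $\psi^k$ costs one query of $f$. We count the queries made in the $x$-steps. The stopping quantity of I-ADMM is

$$R^{k+1}=\|\widehat x^k-x^k\|+\|y^{k+1}-y^k\|+\|A\widehat x^k+By^{k+1}-b\|,$$

where $\widehat x^k$ is the point accepted by (1.2).

**Theorem 5.1** *Let $\mathcal D_x=\eta_xI$ with $0<\eta_x<c_x\le1$.*

*(i) Suppose that $\beta c_x>L_1$. Then Algorithm 3.1 completes every $x$-step within a number of queries that is independent of $k$. The total number used before $R^{k+1}\le\varepsilon$ is $O(\varepsilon^{-2})$ under the hypotheses of [2, Theorem 4.2], and $O(\log(1/\varepsilon))$ under those of [2, Theorem 4.5].*

*(ii) Suppose that $\beta c_x\le L_1$. There are fixed data $A,B,b,g$ and a fixed starting point with $\|Ax^0+By^0-b\|=1$ that have the following property. For every deterministic inner solver and every $N$, there is $f\in\mathcal F(L_1,L_2)$ on $\mathbb R^2$, with $f(x^0)-\inf f\le1$, for which the first $x$-step is not completed in $N$ queries.*

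*Proof* (i) The first claim is Theorem 4.1(i). The cited theorems of [2] use the inner solver only through (1.2). Under the first set of hypotheses, [2, (4.26)] gives $\sum_k(R^k)^2<\infty$. Under the second, the iterates converge R-linearly, and $R^k$ decays geometrically.

(ii) Write $x=(x',x'')$. Take $A=(1\ \ 0)$, $B=-1$ and $b=0$, and let $g$ be the indicator function of $\{0\}$. Start from $x^0=(1,0)$, $y^0=0$ and $\lambda^0=\beta$. Let $f(x)=\psi(x'')$, where $\psi$ is one of the functions in the proof of Theorem 4.3, with $\mu=L_1$, $\omega=0$ and $\Delta=1$.

Necessarily $y^1=0$, so $\|y^1-y^0\|=0$ and

$$\psi^0(x)=\tfrac\beta2(x'-1)^2+\psi(x'')-\tfrac\beta2 .$$

Since $c=\beta c_x\le\beta$, the tests (1.2) imply that $\psi(x'')\le\psi(0)$ and $|\psi'(x'')|\le c|x''|$. The second coordinates of the solver's queries form a deterministic method for this one-dimensional problem, so Theorem 4.3 applies. □

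**Remark 5.1** Both cases occur under the parameter conditions (4.14)–(4.16) of [2]. In the notation used there, take $L=L_1=L_2=\sigma_A=s=1$, $\beta=100$, $\delta=0.1$, $\tau=0.01$ and $\mathcal D_x=\mathcal D_y=\eta_xI$. The conditions hold for $(c_x,\eta_x)=(0.02,0.015)$, which is in case (i). They also hold for $(c_x,\eta_x)=(0.005,0.002)$, which is in case (ii).

Finally, we quantify the termination of UPG [2, Algorithm 5.1] in its nonconvex regime. It is applied to $\Phi=\psi^k+\frac\eta2\|\cdot-x^k\|^2$, starting from $x_1=x^k$.

**Theorem 5.2** *Suppose that $0<\eta<\min\{c,L_1\}$, that $\Delta_k=\Phi(x^k)-\inf\Phi$ is finite, and that $\rho_k=\omega+\|\nabla\psi^k(x^k)\|>0$. Then UPG with parameter $\Theta>L_2+\eta$ satisfies (1.2) within $C\log(2+\Delta_k/\rho_k^2)$ iterations. The constant $C$ depends only on $L_1,L_2,\beta,\|A\|,\Theta,c$ and $\eta$.*

*Proof* We use the notation of [2, Sect. 5] and let $C$ denote constants of the stated kind. There, $\Phi=h+\phi$, where $\nabla h$ is Lipschitz continuous and $\nabla^2\phi=\beta A^{\mathsf T}A$. The parameters satisfy $0<\tau\le\beta_t\le1$ and $\gamma_t\le2\Theta$. Inequality [2, (5.20)] provides numbers $W_t\ge\Phi(x_t)$, with $W_1=\Phi(x_1)$, such that

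$$\|x_{t+1}-x_t\|^2+\|s_t\|^2\le C(W_t-W_{t+1}).$$

Hence every $x_t$ passes the descent test. By [2, (5.10)],

$$\nabla\Phi(x_{t+1})=\nabla h(x_{t+1})-\nabla h(\widehat x_t)-\gamma_ts_t+\beta A^{\mathsf T}A(x_{t+1}-\breve x_{t+1}).$$

The updates give $x_{t+1}-\widehat x_t=\beta_ts_t$ and $\|x_{t+1}-\breve x_{t+1}\|\le\|x_{t+1}-x_t\|/\tau$. With $E_t=W_1-W_t$, we obtain

$$\|\nabla\Phi(x_t)\|^2\le C(E_t-E_{t-1})\qquad(t\ge2). \tag{5.1}$$

Suppose that $x_t$ fails the relative error test. Then $\|x_t-x_1\|+\omega\le\|\nabla\Phi(x_t)\|/(c-\eta)$. Since $\nabla\Phi$ is Lipschitz continuous, it follows that

$$E_t\le\Phi(x_1)-\Phi(x_t)\le C\|\nabla\Phi(x_t)\|^2,\qquad \rho_k\le C\|\nabla\Phi(x_t)\| .$$

By (5.1), as long as the test fails, $E_2\ge\rho_k^2/C$ and $E_t\ge(1+1/C)E_{t-1}$. The bound $E_t\le\Delta_k$ completes the proof. □

## 6 Conclusion

The worst-case cost of the stopping tests in I-ADMM is governed by the ratio of the relative tolerance to the negative curvature of the subproblem. For deterministic methods and $\eta<c$, it is uniformly bounded exactly when $c>\mu$, that is, when the tolerance can absorb a convexifying proximal term. Below this threshold it is logarithmic in $\Delta/(\mu\omega^2)$, and Theorem 4.2 gives its exact order under the restrictions stated there. For I-ADMM with a general matrix $A$, the condition $\beta c_x>L_1$ is therefore what turns the outer convergence rates into worst-case bounds on gradient evaluations. The exact order at $c=\mu$ and the complexity of randomized solvers remain open.
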